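\documentclass[twocolumn,amsmath,amssymb,prx,aps]{revtex4-2}
\usepackage{amsthm,braket,bbm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbbm{E}}
\newcommand{\id}{\mathbbm{1}}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{corollary*}{Corollary}

\begin{document}

\title{Telling miscalibration from decoherence in measurement-induced quantum dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurately a device must be calibrated for its post-measurement states to be observable without postselection. Existing schemes compare the device with a classical simulation, and a poor match may mean either that the states are mixed or that the simulation has the wrong parameters. We determine the cost of resolving this ambiguity from the data, when each of $n$ parameters has an unknown random error of size $f$, with $nf^2\geq1$. We first give a procedure that repairs the simulation of any monitored dynamics, by fitting a superposition of randomly miscalibrated simulations. Its cost is $(2/f^2)^{O(nf^2)}$, whatever the number of qubits and measurements, and it gives two-sided bounds on nonlinear averages even for mixed ensembles. This scaling is optimal in the worst case among protocols built from expectation values. For a class of ensembles that includes the emergent state designs of the self-dual kicked Ising chain, the optimal cost is instead $e^{\Theta(nf^2)}$, up to polynomial factors. Finally, assuming the hardness of learning with errors, we show that the obstruction applies to every efficient quantum observer. If the links of an entanglement-swapping chain have static Gaussian phases of size $n^{-0.49}$, then every run produces a maximally entangled pair, yet the ensemble cannot be distinguished from a separable one. The circuit in question is one-dimensional and has depth two.
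\end{abstract}

\maketitle

\section{Introduction}

Measuring part of a many-body system leaves the rest in a state that depends on the outcomes. Entanglement transitions \cite{Li,Skinner} and emergent state designs \cite{HoChoi,Cotler} are properties of these conditional states, and are invisible in their average. Since a long string of outcomes is essentially never seen twice, experiments probe them by correlating each run with a classical simulation of that run. Garratt and Altman \cite{GA} and McGinley \cite{McG} showed that such correlations give rigorous bounds, which remain valid however poor the simulation is.

McGinley also identified an ambiguity in this approach. Weak correlations are explained equally well by mixed conditional states and by pure states that have been simulated wrongly, so no useful upper bound on the purity can follow. He tested the method numerically with small random errors in the Hamiltonian, and suggested that a parametric model of the device might lift the ambiguity. This leads to our question. Suppose that the model is right, but that each of its $n$ parameters is off by a small random amount $f$. At what cost can the data reveal that the device is miscalibrated rather than decohered, and be used to correct the simulation?

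The difficulty is computational. General learning bounds show that polynomially many runs suffice if one can search through exponentially many candidate models \cite{Fanizza,BO}. In practice, neural networks have been trained to predict conditional states \cite{Hou,Qian}. They exhibit a learnability transition, which in Ref.~\cite{Qian} coincides numerically with the loss of classical simulability. There are rigorous obstructions for observers who treat all outcomes alike \cite{McG}, for unrestricted unknown states \cite{Du}, and for circuits built to encode cryptographic problems \cite{Du,Chakraborty,Gheorghiu}. Related results concern phase estimation from a prescribed readout \cite{LiHeYang} and learning from local statistics \cite{Kumar}. To our knowledge, none of these treats an observer who can simulate the dynamics efficiently and already knows every gate up to a vanishing error.

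In this paper we find how the cost depends on $n$ and $f$. A single convex procedure repairs the simulation of any monitored dynamics. For $f=n^{-\nu}$ with $0<\nu<1/2$, its cost is $\exp(n^{1-2\nu+o(1)})$, compared with $2^{\Omega(n)}$ for a search over the parameters. We prove matching lower bounds for the kind of inference used in Ref.~\cite{McG}, both in the worst case and for standard models of emergent designs. We then give cryptographic evidence that no method at all is efficient in this range of $\nu$, even for a one-dimensional circuit of the type realized in Ref.~\cite{Hou}. Efficient simulability and an asymptotically exact knowledge of each gate are therefore not enough to make measurement-induced entanglement observable.

\section{Summary of main results}

\subsection{Setup}\label{sec:setup}

We use the black-box setting of Ref.~\cite{McG}. One run returns a record $z$, with probability $p_z$, and one copy of a state $\rho_z^Q$ of a $d$-dimensional system $Q$. The observer cannot interrupt or modify the dynamics. We collect the ensemble into the block-diagonal state
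\begin{equation}
\varrho=\sum_z p_z\ket z\!\bra z\otimes\rho_z^Q .
\end{equation}
The dynamics may contain gates, Hamiltonian evolution, measurements, feed-forward and known noise. All spaces are finite-dimensional. After deferring the measurements and purifying the noise, we can write
\begin{equation}
\varrho_\theta=\mathcal C\big(\ket{\Psi_\theta}\!\bra{\Psi_\theta}\big),
\end{equation}
where the channel $\mathcal C$ dephases the record and discards the environment.

The vector $\theta\in\mathbb R^n$ contains the calibration errors. Error $j$ adds a term $\theta_jH_j(t)/2$ to the Hamiltonian, where $H_j(t)$ is known and units are chosen so that $\int\|H_j(t)\|_\infty\,dt\le1$. This covers a Pauli over-rotation $e^{-i\theta_jP_j/2}$, and also a coupling that is reused in several Floquet periods. The $\theta_j$ are independent. They follow either the \emph{sign law} $\theta_j=\pm f$ used in Ref.~\cite{McG}, or the \emph{Gaussian law} of mean zero and variance $f^2$. Throughout,
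\begin{equation}
0<f\le1,\qquad \Lambda=nf^2 .
\end{equation}

We compare two devices. In the \emph{static} device, $\theta$ is drawn once and every run has the state $\varrho_\theta$. In the \emph{fluctuating} device the signs of the errors are redrawn in every run, which gives
\begin{equation}
\bar\varrho_\theta=\E_s\,\varrho_{s\theta},\qquad s\theta=(s_1\theta_1,\ldots,s_n\theta_n),
\end{equation}
with $s$ uniform in $\{\pm1\}^n$. The first device is miscalibrated and the second is decohered. For small over-rotations, the second suffers ordinary Pauli noise, with about $\Lambda/4$ faults per run.

An \emph{estimable property} \cite{McG} is a quantity
\begin{equation}
\langle A\rangle=\Tr[A\varrho]=\sum_zp_z\Tr[A_z\rho^Q_z],
\end{equation}
where $A=\bigoplus_zA_z$ is Hermitian. We normalize it by $\|A\|_\infty\le1$. A \emph{protocol} requests a sequence of such properties, with tolerances $\tau_i\le1$. It may be adaptive and randomized, and it must work for any answers within the tolerances. Its \emph{cost} is the largest possible value of $\sum_i\tau_i^{-2}$. Up to a logarithm, this is the number of runs used if each property is estimated from fresh data. If runs are reused, as with classical shadows, it counts evaluations of estimators instead. In learning theory such protocols are called statistical query algorithms \cite{Kearns,AHS}.

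There are two tasks. To \emph{discriminate} is to name the device, static or fluctuating, correctly with probability at least $2/3$ in each case. The probability includes the draw of $\theta$. To \emph{repair} the simulation to accuracy $\epsilon$ is to output an ensemble $\hat\varrho$ with $\|\hat\varrho-\varrho\|_1\le\epsilon$. By the triangle inequality, its conditional states $\rho_z^C$ then obey
\begin{equation}\label{eq:DeltaQC}
\sum_zp_z\|\rho^Q_z-\rho^C_z\|_1\le2\epsilon .
\end{equation}

The tasks are linked whenever the static device has pure conditional states and the fluctuating one has $\sum_zp_z\|\rho^Q_z\|_\infty\le0.8$. After a repair with $\epsilon=0.05$, the property $A_z=\rho^C_z$ is at least $0.95$ on the static device. On the fluctuating device it cannot exceed $0.8$. In this situation a lower bound for discrimination is also one for repair, up to an additive constant.

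\subsection{Results and structure of paper}

Section~\ref{sec:repair} gives the general repair procedure, whose cost at fixed accuracy is $(2/f^2)^{O(\Lambda)}$ (Theorem~\ref{thm:repair}). Section~\ref{sec:optimal} shows that some circuits require $(2/f^2)^{\Omega(\Lambda)}$ (Theorem~\ref{thm:worst}). A polynomial cost can thus be guaranteed for all dynamics exactly when $f=O(n^{-1/2})$.

Section~\ref{sec:designs} treats projected ensembles generated by a scrambling sequence of random unitaries. Here the cost is $e^{\Theta(\Lambda)}$ up to polynomial factors (Theorem~\ref{thm:wire}). It is polynomial exactly when $f=O(\sqrt{\ln n/n})$.

These lower bounds are unconditional, but concern protocols in the above sense. Section~\ref{sec:limits} removes that restriction for an entanglement-swapping chain, by a reduction from learning with errors (Theorem~\ref{thm:lwe}). The longer proofs are in the appendices.

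\section{Repairing a simulation by convex optimization}\label{sec:repair}

Fitting $\theta$ to the data is a nonconvex problem. We avoid it by fitting a state instead.

First, draw $N$ independent trial vectors $\theta^1,\ldots,\theta^N$ from the error law, and let $\mathcal V$ be the span of the states $\ket{\Psi_{\theta^a}}$. To each density matrix $\Gamma$ on $\mathcal V$, associate the ensemble
\begin{equation}\label{eq:omega}
\omega(\Gamma)=(1-2\eta)\,\mathcal C(\Gamma)+\eta\,\frac{\mathcal C(\id_{\mathcal V})}{\dim\mathcal V}+\eta\,\omega_0 .
\end{equation}
Here $\eta$ is a small regularizer, and $\omega_0$ is the maximally mixed state of the record and $Q$. Next, use gradient descent to minimize
\begin{equation}\label{eq:SQC}
S^{QC}(\Gamma)=-\Tr[\varrho\ln\omega(\Gamma)],
\end{equation}
and output the resulting $\omega(\Gamma)$. The objective is the quantum-classical entropy of Ref.~\cite{GA}, plus the cross entropy of the record. It is convex in $\Gamma$, and each component of its gradient is proportional to an estimable property.

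\begin{theorem}\label{thm:repair}
Let $\epsilon,\delta\in(0,1/2]$, and set $\eta=(\epsilon/20)^3$,
\begin{equation*}
k=\Big\lceil2\Lambda+2\ln\frac4{\eta\delta}\Big\rceil,\qquad
N=\Big\lceil\frac{16}{\eta^2\delta^2}\binom{n+k}{k}\Big\rceil .
\end{equation*}
For any dynamics, either error law and either device, the procedure has cost $O(N^8/\eta^8)$ and repairs the simulation to accuracy $\epsilon$ with probability at least $1-\delta$. For fixed $\epsilon,\delta$ and $\Lambda\geq1$, the cost is $(2/f^2)^{O(\Lambda)}$.
\end{theorem}

The proof is in Appendix~\ref{app:repair}; we have not optimized the powers. When $f$ is small, $N$ is far below $2^n$, and every trial has about half of its signs wrong. Nevertheless the true state is close to a \emph{superposition} of the trials. The reason is that $\ket{\Psi_\theta}$ is nearly a polynomial of degree $O(\Lambda)$ in $\theta$, so almost all these states lie near one subspace of modest dimension. The idea combines low-degree approximation \cite{LMN} with a reduced basis of sampled states, as in eigenvector continuation \cite{Frame}.

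The procedure needs the overlaps $\braket{\Psi_{\theta^a}|\Psi_{\theta^b}}$, and the blocks of $\mathcal C(\ket{\Psi_{\theta^a}}\!\bra{\Psi_{\theta^b}})$ at the records that actually occur. Transfer matrices supply both for few-body systems and for one-dimensional circuits of bounded depth. Given these numbers, and counting matrix operations as exact, the running time is polynomial in the cost and in $d$.

Theorem~\ref{thm:repair} confirms that a parametric model removes the purity obstruction of Ref.~\cite{McG}. If $G$ has Lipschitz constant $L_G$ in trace norm, Eq.~\eqref{eq:DeltaQC} gives
\begin{equation}
\Big|\sum_zp_zG(\rho^Q_z)-\sum_zp_zG(\rho^C_z)\Big|\le2L_G\,\epsilon .
\end{equation}
The second sum can be estimated from the records alone. In particular, the mean purity is fixed from both sides to within $4\epsilon$, even if the states are mixed. This guarantee relies on the error model. If the states are pure, the repaired simulation can also be inserted into the bounds of Refs.~\cite{GA,McG}, which then certify the conclusion without that assumption.

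\section{Optimality of the procedure}\label{sec:optimal}

Our unconditional lower bounds use a standard variance argument for statistical queries; see, e.g., Ref.~\cite{AHS}. Fix the magnitudes $|\theta_j|$, which may be revealed to the observer, and define
\begin{equation}
v=\sup_{\|A\|_\infty\le1}\Var_s\Tr[A\varrho_{s\theta}] .
\end{equation}

\begin{lemma*}
Any protocol that discriminates between the two devices has cost at least $1/(3v)$.
\end{lemma*}

\begin{proof}
Fix the protocol's internal randomness, and answer each request with its exact value on the fluctuating device. The resulting requests do not depend on $s$. Each answer is the mean over $s$ of the value on the static device. By Chebyshev's inequality, all the answers are also valid for the static device, except with probability $v\sum_i\tau_i^{-2}$. This bounds the difference between the probabilities of reporting ``static'' in the two cases, which must be at least $1/3$.
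\end{proof}

A run of the fluctuating device is free of faults with probability $e^{-\Theta(\Lambda)}$. One might therefore expect a cost $\poly(n)e^{O(\Lambda)}$ to be always achievable. It is not.

\begin{theorem}\label{thm:worst}
For the sign law with $n$ even and $\Lambda\geq12$, there is a noiseless, efficiently simulable circuit with one output qubit for which discrimination costs at least $\frac13(2/f^2)^{\Lambda/6}$.
\end{theorem}

\begin{proof}
Start with $n$ qubits in $\ket0$, and let the errors be $e^{-is_jfY_j/2}$. Choose and record a uniformly random ordered pairing of the qubits, and measure $Z_iZ_j$ on each pair. The outcome $-1$ has probability $\frac12\sin^2f$, whatever the signs. It leaves the state $(s_j\ket{01}+s_i\ket{10})/\sqrt2$, in which $X_iX_j=s_is_j$.

Let $m=\lfloor\frac n4\sin^2f\rfloor$. The median of a binomial distribution is at least the integer part of its mean \cite{Kaas}, so with probability at least $1/2$ there are $m$ or more pairs with outcome $-1$. In that case, let $S$ be the union of the first $m$ of them, and copy the eigenvalue of $\prod_{j\in S}X_j$ onto an output qubit without recording it. The output is
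\begin{equation}
\rho^Q_z=\tfrac12\Big(\id+Z\prod_{j\in S}s_j\Big).
\end{equation}
Otherwise output $\ket0$. The static device always gives a pure state, while the fluctuating one gives $\id/2$ at least half of the time.

The law of the record does not depend on $s$, and by symmetry $S$ is uniform among sets of size $2m$. Every estimable property is therefore a constant plus $\sum_{|S|=2m}c_S\prod_{j\in S}s_j$, with $|c_S|\le\binom n{2m}^{-1}$. Distinct parities are orthonormal, so $v\le\binom n{2m}^{-1}$. Since $\frac23f^2\le\sin^2f\le f^2$, we have $\Lambda/12\le m\le\Lambda/4$. Hence $\binom n{2m}\geq(n/2m)^{2m}\geq(2/f^2)^{\Lambda/6}$.
\end{proof}

The circuit uses a measurement of hidden-matching type \cite{BJK} to produce a sparse parity problem, a standard hard case for statistical queries \cite{FPV}. An observer who works with individual runs can solve this particular example by Gaussian elimination. This is why the separate argument of Section~\ref{sec:limits} is needed.

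\section{Application: Emergent state designs}\label{sec:designs}

Read along the spatial direction, solvable projected ensembles of dual-unitary circuits become products of random unitaries. We call the following model a \emph{wire}. Let $\pi$ be a distribution on a finite set of outcomes, each with a unitary $U_a$ on $\mathbb C^D$. For $z=(z_1,\ldots,z_n)$, put $\pi(z)=\prod_j\pi(z_j)$ and
\begin{align}
V_z(\theta)&=U_{z_n}e^{-i\theta_nH/2}\cdots U_{z_1}e^{-i\theta_1H/2},\nonumber\\
p_z\rho^Q_z&=\pi(z)\,WV_z(\theta)\ket\psi\!\bra\psi V_z(\theta)^\dagger W^\dagger .\label{eq:wire}
\end{align}
Here $H\ne0$ is traceless and Hermitian, with $\|H\|_\infty\le1$. The map $W:\mathbb C^D\to\mathbb C^d$ obeys $WW^\dagger=(D/d)\id$, with $d\geq2$. We require $\sum_zp_z=1$ for all $\theta$, which is automatic if $d=D$ or if the wire describes a physical circuit. The wire is \emph{scrambling} if products of $\ell$ independent unitaries $U_a$ converge to a unitary 2-design as $\ell\to\infty$.

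An example is the self-dual kicked Ising chain of Ho and Choi \cite{HoChoi}, with longitudinal field $g\notin\frac\pi8\mathbb Z$. It is evolved for $t$ periods, and all but $N_A\le t$ qubits at one end are measured. They show that the projected ensemble has the form \eqref{eq:wire} at $\theta=0$, with $D=2^t$ and $d=2^{N_A}$, and that the products converge to the Haar measure in every moment. A field error $\delta g_j$ on a measured site inserts a uniform rotation of the $t$ dual qubits, with $\theta_j=2t\,\delta g_j$.

\begin{theorem}\label{thm:wire}
For every scrambling wire there are constants $f_0,c,C>0$ such that the following hold for the sign law with $f\le f_0$.

(a) We have $v\le Ce^{-c\Lambda}$, so discrimination costs at least $e^{c\Lambda}/(3C)$. The fluctuating device is within $Ce^{-c\Lambda}$, in trace norm, of the ensemble $\{(\pi(z),\id/d)\}$.

(b) For $\epsilon\le1/2$, there is a protocol that repairs the simulation of every static device to accuracy $\epsilon$, with cost and running time at most $(n/\epsilon)^Ce^{C\Lambda}$.
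\end{theorem}

The proof is in Appendix~\ref{app:wire}. Part (a) shows that the scrambling which creates the design also hides it. A protocol of cost much less than $e^{c\Lambda}$ cannot exclude that almost all conditional states are nearly maximally mixed, and so cannot verify even a 2-design.

Part (b) shows that the design is only hidden by the small size of the signal. The overlap between the device and a trial simulation may be exponentially small, but its logarithm is nearly a sum of local functions of the trial parameters. Once the overlap can be resolved, these functions can be tabulated and their sum maximized by dynamic programming.

\section{Fundamental limitations}\label{sec:limits}

\subsection{Entanglement swapping with phase errors}

Arrange $n+1$ Bell pairs in a line, and perform Bell measurements between neighbouring pairs. This is a circuit of depth two, and it leaves the two end qubits entangled. Suppose that pair $j$, for $j=1,\ldots,n$, carries an error $e^{-i\theta_jZ/2}$ on its second qubit, and that pair $0$ is ideal.

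Teleportation through pair $j$ applies $e^{-i\theta_jZ/2}X^{x_j}Z^{y_j}$, where $x_j,y_j$ are uniformly random recorded bits. Moving all the Pauli operators to the end multiplies $\theta_j$ by $\sigma_j=(-1)^{x_1+\cdots+x_j}$. After a known Pauli correction, the record is thus a uniform $\sigma\in\{\pm1\}^n$ together with irrelevant bits, and the state is
\begin{align}
\rho^Q_\sigma={}&\tfrac12\big(\ket{00}\!\bra{00}+\ket{11}\!\bra{11}\big)\nonumber\\
&+\tfrac\kappa2\big(e^{i\sigma\cdot\theta}\ket{11}\!\bra{00}+\text{H.c.}\big).\label{eq:chain}
\end{align}
We have included a known \emph{contrast} $\kappa\in[0,1]$ to allow for dephasing. At $\kappa=1$ every state is maximally entangled, and at $\kappa=0$ every state is separable. In the fluctuating device, $e^{i\sigma\cdot\theta}$ is replaced by $F=\prod_j\cos\theta_j$.

For this chain the optimal cost of a protocol can be found up to a factor $O(n^2)$. Suppose that all $|\theta_j|\le\pi/4$ and that $\kappa>0$ is fixed. We have
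\begin{equation}\label{eq:expand}
e^{i\sigma\cdot\theta}=F\sum_{S}\prod_{j\in S}(i\sigma_j\tan\theta_j).
\end{equation}
An estimable property is a constant plus $\kappa\,{\rm Re}\,\E_\sigma[a(\sigma)e^{i\sigma\cdot\theta}]$, with $|a|\le1$. Replacing $\theta$ by $s\theta$ and using Parseval's identity gives $v\le F^2$, so discrimination costs at least $F^{-2}/3$.

Conversely, Eq.~\eqref{eq:expand} shows that $\kappa F$ and $\kappa F\tan\theta_j$ are estimable. Measuring them to a tolerance of order $\epsilon F/\sqrt n$ determines $\theta$ to Euclidean distance $\epsilon$. This repairs the static device at cost $O(n^2F^{-2}/\epsilon^2)$. For small angles, $F^{-2}=e^{(1+o(1))\|\theta\|_2^2}$.

\subsection{Can another strategy do better?}

We now allow any quantum algorithm, which may store the outputs of all runs and process them jointly.

In the learning with errors (LWE) problem \cite{Regev} with a binary secret, one receives independent pairs $(a,y)$, with $a$ uniform in $\mathbb Z_q^k$. Either $y$ is uniform and independent of $a$, or $y=a\cdot u+e \bmod q$. Here $u\in\{\pm1\}^k$ is a fixed, uniformly random secret, and $e$ is fresh noise from a known symmetric law $\chi$. The \emph{advantage} of an algorithm is the difference between its acceptance probabilities in the two cases. Put $\kappa_\chi=\E\cos(2\pi e/q)$.

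\begin{theorem}\label{thm:lwe}
Let $k\geq1$ and $2\le J<q$ be integers with
\begin{equation}\label{eq:blockcond}
\lfloor n/k\rfloor f^2\geq4\ln(400kJ).
\end{equation}
For the sign law, assume also that $Jf\le\pi/2$. Let $0\le\kappa\le\kappa_\chi(1-1/J)^k$. Suppose that a quantum algorithm uses $M$ runs and time $T$ to distinguish the static chain of contrast $\kappa$ from the chain of contrast $0$, with advantage $\alpha$. Then LWE can be solved with advantage at least $\alpha-0.01$, in expected time $T+M\poly(n,J,\log q)$.
\end{theorem}

We apply this under two assumptions. The \emph{standard assumption} is that for every constant $b$ there are a polynomially bounded $q\geq k^b$ and a noise law with $1-\kappa_\chi\le k^{-b}$, for which no polynomial-time quantum algorithm has constant advantage. By Refs.~\cite{Regev,BLPRS,Micciancio}, it holds unless the length of the shortest vector in a lattice can be approximated, within some polynomial factor, in quantum polynomial time. The \emph{strong assumption} is that constant advantage takes time $\exp(k^{1-o(1)})$, for some polynomially bounded $q>200k$ and some $\chi$ with $\kappa_\chi\geq0.995$. It is consistent with the $2^{O(k/\ln\ln k)}$ attack of Ref.~\cite{KF}.

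\begin{corollary*}
Let $f=n^{-\nu}$ with $0<\nu<1/2$. Under the standard assumption, no polynomial-time quantum algorithm distinguishes the static chain from the fluctuating chain, or from the separable chain, with advantage $1/3$ in either of these cases:

(a) Gaussian errors and $\kappa=1$;

(b) sign errors and $\kappa=0.99$.

\noindent Under the strong assumption, for Gaussian errors, $\kappa=0.99$ and any $f$ with $\Lambda\to\infty$, both tasks take time at least $\exp(\Lambda^{1-o(1)})/\poly(n)$.
\end{corollary*}

Both statements are proved in Appendix~\ref{app:lwe}. In case (a) the device is noiseless and produces a maximally entangled pair in every run, but no efficient observer can certify any entanglement. Under the strong assumption, the elementary protocol above is close to optimal among all algorithms. The problem is easy for $\Lambda=O(\ln n)$ and hard for $\Lambda\geq(\ln n)^{1.01}$.

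The states \eqref{eq:chain} resemble those of the dihedral coset problem, whose link to lattices is due to Regev \cite{RegevDCP}. The closest classical results concern continuous LWE \cite{BRST,GVV} and periodic neurons \cite{SZB}, where the inputs are Gaussian. Replacing uniform LWE inputs by sampled preimages is also a known technique \cite{BLMR}. Our reduction has to produce binary records and independent, vanishingly small angles with a prescribed law. It reproduces the conditional states exactly, so its error does not grow with the number of runs.

\section{Conclusion and outlook}

The cost of telling miscalibration from decoherence is controlled by the total error $nf^2$. A parametric model always resolves the ambiguity, at a cost independent of the number of possible records. That cost can nevertheless be superpolynomial while each individual error tends to zero, in circuits that are trivial to simulate.

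The lower bounds depend on treating the device as a black box. An experimenter who can measure the links of the chain one at a time, or shorten the chain, learns the phases easily. Our results show that access of this kind can be indispensable, because a polynomial amount of processing of the full experiment's output cannot replace it.

Several questions remain open. Our reduction uses errors that commute, and we do not know whether Theorem~\ref{thm:wire}(a) extends to all algorithms under a standard assumption. The nearly exponential bound in the Corollary uses a small amount of dephasing, and a faster quantum algorithm for the noiseless chain is not excluded. Finally, our hard examples have records that reveal little or nothing about the errors. It would be useful to know how much information the record must carry for repair to become efficient.

\appendix

\section{Proof of Theorem \ref{thm:repair}}\label{app:repair}

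\subsection{The states lie near a small subspace}

Differentiating the time-ordered exponential $r$ times inserts $r$ operators $-iH_j(t)/2$ between unitaries, each integrated over time. For all $\theta$, therefore,
\begin{equation}\label{eq:deriv}
\|\partial_{j_1}\cdots\partial_{j_r}\Psi_\theta\|\le2^{-r}.
\end{equation}
Expand $\Psi_\theta=\sum_\alpha h_\alpha(\theta/f)\Phi_\alpha$ in orthonormal polynomials. These are Hermite polynomials for the Gaussian law, and multilinear monomials for the sign law. Write $|\alpha|$ for the degree. We claim that
\begin{equation}\label{eq:factorial}
\sum_\alpha r!\binom{|\alpha|}r\|\Phi_\alpha\|^2\le(\Lambda/4)^r .
\end{equation}
For the Gaussian law, the identity $\partial_jh_\alpha=\sqrt{\alpha_j}\,h_{\alpha-e_j}$ shows that the left side is $f^{2r}\sum_{j_1,\ldots,j_r}\E\|\partial_{j_1}\cdots\partial_{j_r}\Psi_\theta\|^2$. For the sign law it is the same sum over distinct indices, with each derivative replaced by the difference quotient between $\theta_j=\pm f$. A difference quotient is an average of derivatives, so Eq.~\eqref{eq:deriv} proves the claim in both cases.

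Let $\Pi$ project onto the span of the $\Phi_\alpha$ with $|\alpha|\le k$. Its rank is at most $K=\binom{n+k}k$. Taking $r=k$ and using $k\geq2\Lambda$, we obtain
\begin{equation}
\E\|(\id-\Pi)\Psi_\theta\|^2\le\frac{(\Lambda/4)^k}{k!}\le\Big(\frac{e\Lambda}{4k}\Big)^k\le e^{-k}.
\end{equation}

\subsection{Random trials nearly span the true state}

Regard the true $\theta$ as trial number $N+1$. Let $r_a$ be the distance of $\Psi_{\theta^a}$ from the span of its predecessors. Let $\xi_a$ be the corresponding Gram--Schmidt unit vector, or zero if $r_a=0$. Then
\begin{equation}
r_a=\braket{\xi_a|\Psi_{\theta^a}}\le\|\Pi\xi_a\|+\|(\id-\Pi)\Psi_{\theta^a}\|,
\end{equation}
and $\sum_a\|\Pi\xi_a\|^2\le K$. The trials are independent and identically distributed, so $\E r_a$ is nonincreasing in $a$. Averaging over $a$ and using the Cauchy--Schwarz inequality gives
\begin{equation}
\E r_{N+1}\le\sqrt{K/N}+e^{-k/2}\le\eta\delta/2 .
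\end{equation}

A unit vector at distance $r$ from $\mathcal V$ defines a state within $2r$, in trace norm, of a pure state on $\mathcal V$. Hence the mean distance of $\varrho_\theta$ from the convex set $\{\mathcal C(\Gamma)\}$ is at most $\eta\delta$. The same holds for $\bar\varrho_\theta$, because distance from a convex set is convex and $s\theta$ has the law of $\theta$. By Markov's inequality, the distance is at most $\eta$ with probability at least $1-\delta$. Since $\|\omega(\Gamma)-\mathcal C(\Gamma)\|_1\le4\eta$, there is then a member $\omega_*$ of the family \eqref{eq:omega} with
\begin{equation}\label{eq:omegastar}
\|\omega_*-\varrho\|_1\le5\eta .
\end{equation}

\subsection{Minimization using estimable properties}

We use gradient descent with approximate gradients, as is usual for statistical queries \cite{FGV}. The objective \eqref{eq:SQC} is convex because the logarithm is operator concave. Its derivative along a Hermitian operator $E$ on $\mathcal V$ is $-(1-2\eta)\Tr[\varrho\,\mathcal J(\mathcal C(E))]$, where
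\begin{equation}
\mathcal J(Y)=\int_0^\infty(\omega+t)^{-1}Y(\omega+t)^{-1}dt
\end{equation}
and $\omega=\omega(\Gamma)$. The map $\mathcal J$ is positive, acts separately on each block $z$, and obeys $\mathcal J(\omega)=\id$. If $\|E\|_\infty\le1$, then $\pm\mathcal C(E)\preceq\mathcal C(\id_{\mathcal V})\preceq G\omega$, with $G=N/\eta$. Therefore $\|\mathcal J(\mathcal C(E))\|_\infty\le G$.

It follows that the gradient has Frobenius norm at most $G$. In an orthonormal Hermitian basis it has at most $N^2$ components, each equal to $G$ times an estimable property. Request these with tolerance $\tau=\eta^2/(4N^2)$. The estimated gradient then has error at most $\eta/4$ and norm at most $2G$.

Run $T=\lceil32G^2/\eta^2\rceil$ steps of projected gradient descent on the density matrices, with step size $h=1/(G\sqrt{2T})$. This set has Frobenius diameter at most $\sqrt2$. For iterates $\Gamma_t$, estimated gradients $g_t$ and any $\Gamma$, telescoping $\|\Gamma_t-\Gamma\|_2^2$ gives
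\begin{equation}
\frac1T\sum_t\Tr[g_t(\Gamma_t-\Gamma)]\le\frac1{hT}+2hG^2\le\frac\eta2 .
\end{equation}
Replacing $g_t$ by the true gradient adds at most $\sqrt2\eta/4$. By convexity, the mean iterate $\bar\Gamma$ minimizes $S^{QC}$ to within $\eta$. The cost is at most $TN^2/\tau^2=O(N^8/\eta^8)$.

\subsection{An approximate minimizer is accurate}

Closeness in trace norm, as in Eq.~\eqref{eq:omegastar}, does not imply small relative entropy, so one more step is needed. We adapt the comparison with a midpoint used in classical likelihood estimation \cite{vdG}.

Let $\hat\varrho=\omega(\bar\Gamma)$ and $\sigma_t=(1-t)\hat\varrho+t\omega_*$. Since $\sigma_{1/2}$ belongs to the family \eqref{eq:omega}, we have $\Tr[\varrho(\ln\sigma_{1/2}-\ln\hat\varrho)]\le\eta$. The logarithm is operator monotone and $\hat\varrho\preceq\sigma_\eta/(1-\eta)$, so $\ln\hat\varrho\preceq\ln\sigma_\eta+2\eta\id$. Thus
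\begin{equation}
\Tr[\varrho B]\le3\eta,\qquad B=\ln\sigma_{1/2}-\ln\sigma_\eta .
\end{equation}
From $\sigma_\eta/2\preceq\sigma_{1/2}\preceq\sigma_\eta/(2\eta)$ we get $\|B\|_\infty\le\ln(1/\eta)$. Equation~\eqref{eq:omegastar} then gives $\Tr[\omega_*B]\le8\eta\ln(1/\eta)$.

The relative entropy $\mathcal D(t)=S(\omega_*\|\sigma_t)$ is convex and vanishes at $t=1$. As $\eta\le1/4$, this implies $\mathcal D(1/2)\le\frac23\mathcal D(\eta)$. By Pinsker's inequality,
\begin{align}
\Tr[\omega_*B]&=\mathcal D(\eta)-\mathcal D(1/2)\geq\tfrac13\mathcal D(\eta)\nonumber\\
&\geq\tfrac3{32}\|\omega_*-\hat\varrho\|_1^2 .
\end{align}
Using $\ln(1/\eta)\le3\eta^{-1/3}$, we conclude that
\begin{equation}
\|\hat\varrho-\varrho\|_1\le5\eta+10\sqrt{\eta\ln(1/\eta)}\le20\eta^{1/3}=\epsilon .
\end{equation}
Finally, for fixed $\epsilon,\delta$ and $\Lambda\geq1$, we have $\Lambda\le k=O(\Lambda)$. Hence $K\le[e(1+n/k)]^k\le(2e/f^2)^k=(2/f^2)^{O(\Lambda)}$. \hfill$\square$

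\section{Proof of Theorem \ref{thm:wire}}\label{app:wire}

Let $\mathcal X$ be the real space of traceless Hermitian $D\times D$ matrices, with orthonormal basis $\{E_\mu\}$. The conjugation $\Ad U:X\mapsto UXU^\dagger$ is orthogonal on $\mathcal X$. Put $X_0=\ket\psi\!\bra\psi-\id/D$ and
\begin{equation}
Y_z(\theta)=WV_z(\theta)X_0V_z(\theta)^\dagger W^\dagger .
\end{equation}
Then $p_z\rho^Q_z=\pi(z)[\id/d+Y_z(\theta)]$. Averages over outcomes in this appendix use $\pi$, and implicit constants depend only on the wire.

\subsection{Lower bound}

For a word $w$ of $\ell$ outcomes, let $U_w$ be the error-free product and $H_w=U_wHU_w^\dagger$. There are $\ell$ and $\gamma>0$ such that
\begin{equation}\label{eq:gap}
\E_{w,w'}\|[H_w-H_{w'},X]\|_2^2\geq\gamma\|X\|_2^2
\end{equation}
for all $X\in\mathcal X$. Indeed, for Haar unitaries the left side can vanish only if $X$ commutes with every difference of conjugates of $H$. These differences span $\mathcal X$, so $X=0$. The quadratic form involves only second moments, and so remains positive definite for large $\ell$.

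Divide the steps into $B=\lfloor n/\ell\rfloor$ blocks of length $\ell$, followed by a remainder. Fix every sign except the first in each block. A block with outcomes $w$ and first sign $s$ acts as $O(w,s)=\Ad(\tilde U_we^{-isfH/2})$, where $\|\tilde U_w-U_w\|_\infty\le(\ell-1)f/2$. Define a map from $\mathcal X$-valued functions of $w$ to $\mathcal X$-valued functions of $s$ by
\begin{equation}
(\mathcal T\phi)(s)=\E_w\,O(w,s)\phi(w).
\end{equation}
Both spaces carry their mean-square norms. The adjoint is $(\mathcal T^*\xi)(w)=\frac12\sum_sO(w,s)^T\xi(s)$. Expanding its squared norm gives
\begin{equation}
\|\mathcal T\|^2\le\tfrac12(1+\|\E_wR_w\|),
\end{equation}
where $R_w=O(w,+)O(w,-)^T=\Ad\exp(-if\tilde U_wH\tilde U_w^\dagger)$.

For a unit vector $X\in\mathcal X$, Taylor's theorem gives
\begin{equation}
\|R_wX-X+if[H_w,X]\|_2\le2\ell f^2 .
\end{equation}
If $f\le\sqrt\gamma/(8\ell)$, then Eq.~\eqref{eq:gap} implies that $R_wX-R_{w'}X$ has root-mean-square norm at least $f\sqrt\gamma/2$. Hence
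\begin{align}
\|\E_wR_wX\|_2^2&=1-\tfrac12\E_{w,w'}\|R_wX-R_{w'}X\|_2^2\nonumber\\
&\le1-\gamma f^2/8,
\end{align}
and $\|\mathcal T\|^2\le1-\gamma f^2/32$.

For any estimable property, let $g(s)=\E_z\Tr[A_zY_z(sf)]$. This is its deviation from its value on the ensemble $\{(\pi(z),\id/d)\}$. Absorb $W$ and the remainder steps into $A_z$, and average over the remainder's outcomes. The resulting observable has bounded components $a_\mu(w_1,\ldots,w_B)$ in the basis $E_\mu$, and
\begin{equation}
g=\sum_\mu\big\langle E_\mu,\mathcal T_B\cdots\mathcal T_1(a_\mu X_0)\big\rangle .
\end{equation}
Here $\mathcal T_b$ replaces the variable $w_b$ by the sign $s_b$, with all other variables held fixed. Therefore $\E_sg^2\le O(1)(1-\gamma f^2/32)^B$. The bound is uniform in the signs that we fixed, so it survives averaging over them. It controls both $\Var_sg$ and $|\E_sg|^2$. Taking the supremum over $A$ proves the two claims in (a).

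\subsection{Upper bound}

For a trial vector $\vartheta\in\{0,\pm f\}^n$, define
\begin{equation}
b(\theta,\vartheta)=\E_z\Tr[Y_z(\theta)Y_z(\vartheta)].
\end{equation}
Normalization gives $\E_z\Tr Y_z(\vartheta)=0$, so $b/D$ is the estimable property with $A_z=Y_z(\vartheta)/D$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:distb}
\|\varrho_\theta-\varrho_\vartheta\|_1^2\le d\,[b(\theta,\theta)+b(\vartheta,\vartheta)-2b(\theta,\vartheta)].
\end{equation}
If $n=O(\ln(1/\epsilon))$, we can minimize the right side over all $2^n$ sign patterns, computing $b(\vartheta,\vartheta)$ classically. We may therefore assume that $n$ exceeds any chosen constant multiple of $\ln(1/\epsilon)$.

\textit{Transfer matrices.---}Divide the steps into $B$ blocks with lengths between $\ell$ and $2\ell$, for a new constant $\ell$. On $\mathcal X\otimes\mathcal X$ we have
\begin{equation}
b(\theta,\vartheta)=\bra lM_B\cdots M_1\ket r,\quad M_i=\E_w[O_w\otimes O'_w].
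\end{equation}
Here $O_w$ and $O'_w$ are the true and trial conjugations in block $i$, while $r=X_0\otimes X_0$ and $\braket{l|X\otimes X'}=\Tr[WXW^\dagger WX'W^\dagger]$.

Let $e$ be the unit vector proportional to $\sum_\mu E_\mu\otimes E_\mu$. Both $\braket{l|e}$ and $\braket{e|r}$ are positive, the former because $d\geq2$. Call their product $b_*$. Dividing by these overlaps turns $l$ into $e+y$ and $r$ into $e+x_0$, with $y,x_0\perp e$. Put $R=\max(1,\|x_0\|,\|y\|)$.

The Haar average of $\Ad U\otimes\Ad U$ is $\ket e\!\bra e$. Choosing $\ell$ large and then $f_0$ small, we can therefore arrange that
\begin{equation}
M_i=\ket e\!\bra e+K_i,\qquad\|K_i\|\le1/(20R^2).
\end{equation}
Since $(O_w\otimes O_w)e=e$, the vector $(O_w\otimes O'_w)e$ is a unit vector within $O(f)$ of $e$. The same holds for the transpose. It follows that
\begin{equation}\label{eq:Ksmall}
\|K_ie\|,\ \|K_i^Te\|=O(f),\qquad\bra eK_i\ket e=O(f^2).
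\end{equation}
All three quantities vanish when $\vartheta=\theta$.

Define $\lambda_i$ and $x_i\perp e$ by $M_i(e+x_{i-1})=\lambda_i(e+x_i)$. Explicitly,
\begin{align}
\lambda_i&=1+\bra eK_i\ket{e+x_{i-1}},\nonumber\\
x_i&=\lambda_i^{-1}(\id-\ket e\!\bra e)K_i(e+x_{i-1}).
\end{align}
On the ball $\|x_{i-1}\|\le R$ we have $|\lambda_i-1|\le1/10$ and $\|x_i\|\le1/(9R)$. Differentiation shows that $x_{i-1}\mapsto x_i$ has Lipschitz constant less than $1/2$ there. Moreover,
\begin{equation}\label{eq:product}
b=b_*\lambda_1\cdots\lambda_B\,(1+\braket{y|x_B}),
\end{equation}
and the last factor is within $1/9$ of $1$.

By Eq.~\eqref{eq:Ksmall}, $\|x_i\|=O(f+2^{-i})$, and hence $|\lambda_i-1|=O(f^2+f2^{-i})$. When the two arguments of $b$ coincide, $\lambda_i=1$ and $\|x_B\|\le R2^{-B}$. We conclude that
\begin{equation}\label{eq:bsize}
b(\theta,\vartheta)\geq e^{-O(\Lambda+1)},\qquad b(\vartheta,\vartheta)=b_*+O(2^{-B}).
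\end{equation}

\textit{Locality of the logarithm.---}Let $\beta_{a,j}(\vartheta)$ be the value of $\ln b(\theta,\cdot)$ at the trial obtained from $\vartheta$ by setting all entries outside blocks $a,\ldots,j$ to zero. Then
\begin{equation}\label{eq:telescope}
\ln b(\theta,\vartheta)=\ln b(\theta,0)+\sum_{j=1}^B(\beta_{1,j}-\beta_{1,j-1}).
\end{equation}
In the difference $\beta_{a,j}-\beta_{a,j-1}$, the factors $\lambda_i$ with $i<j$ in Eq.~\eqref{eq:product} cancel. What remains depends on $a$ only through $x_{j-1}$. Its Lipschitz constant in $x_{j-1}$ is $O(1)$, since the subsequent maps are contractions. For $a=1$ and $a=j-L>1$, the last $L$ maps leading to $x_{j-1}$ agree, so the two values of $x_{j-1}$ differ by at most $2R\,2^{-L}$. Thus
\begin{equation}\label{eq:window}
\beta_{1,j}-\beta_{1,j-1}=\beta_{j-L,j}-\beta_{j-L,j-1}+O(2^{-L}).
\end{equation}
For $j-L\le1$ there is no error.

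\textit{The protocol.---}Let $\zeta$ be a small constant multiple of $\epsilon^2$, and take $L=\log_2(n/\zeta)+O(1)$. For every $j$ and every sign pattern on blocks $j-L,\ldots,j$, measure the two values of $b$ on the right of Eq.~\eqref{eq:window}, to a relative error that is a small multiple of $\zeta/n$. There are at most $2B\,2^{2\ell(L+1)}=(n/\epsilon)^{O(1)}$ such values. By Eq.~\eqref{eq:bsize}, the cost is $(n/\epsilon)^{O(1)}e^{O(\Lambda)}$.

Equations~\eqref{eq:telescope} and \eqref{eq:window} now approximate $\ln b(\theta,\vartheta)-\ln b(\theta,0)$ to within $\zeta$, for all $\vartheta\in\{\pm f\}^n$. The approximation is a sum of tabulated terms, each involving at most $L+1$ consecutive blocks. Dynamic programming finds its maximizer $\hat\vartheta$ in time $(n/\epsilon)^{O(1)}$. Since $\theta$ is among the candidates, $b(\theta,\hat\vartheta)\geq e^{-2\zeta}b(\theta,\theta)$. Equations~\eqref{eq:distb} and \eqref{eq:bsize} give $\|\varrho_\theta-\varrho_{\hat\vartheta}\|_1^2=O(\zeta+2^{-B})\le\epsilon^2$. \hfill$\square$

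\section{Proof of Theorem \ref{thm:lwe} and its corollary}\label{app:lwe}

\subsection{The reduction}

Partition the $n$ links into $k$ blocks $I_1,\ldots,I_k$, each of size at least $m=\lfloor n/k\rfloor$. Draw $g_1,\ldots,g_n$ once from the error law. We will simulate the chain with
\begin{equation}
\theta_j=u_ig_j\qquad(j\in I_i),
\end{equation}
without knowing the secret $u$. For every $u$, this $\theta$ has exactly the required law. With $\phi_i(\sigma)=\sum_{j\in I_i}g_j\sigma_j$, we have $\sigma\cdot\theta=\sum_iu_i\phi_i(\sigma)$.

We round each $\phi_i$ randomly to an element of $\mathbb Z_q$, using the Fej\'er kernel
\begin{equation}
P(a|\phi)=\frac1q\sum_{|t|<J}\Big(1-\frac{|t|}J\Big)e^{it(2\pi a/q-\phi)} .
\end{equation}
It equals $|\sum_{t=0}^{J-1}e^{it(2\pi a/q-\phi)}|^2/(qJ)$, and so is nonnegative. Since $J<q$, it sums to one over $a$, and for $u_i=\pm1$,
\begin{equation}\label{eq:fejer}
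\sum_aP(a|\phi)\,e^{2\pi iu_ia/q}=(1-1/J)\,e^{iu_i\phi}.
\end{equation}

Consider the joint law $\mathcal P(\sigma,a)=2^{-n}\prod_iP(a_i|\phi_i(\sigma))$. Its marginal on $\sigma$ is uniform. Its marginal on $a$ is $q^{-k}\prod_ih_i(a_i)$, where
\begin{equation}\label{eq:h}
h_i(a_i)=\sum_{|t|<J}\Big(1-\frac{|t|}J\Big)e^{2\pi ita_i/q}\prod_{j\in I_i}\cos(tg_j).
\end{equation}
We have $h_i\le1+\beta_i$, with $\beta_i=2\sum_{t=1}^{J-1}\prod_{j\in I_i}|\cos(tg_j)|$.

For $1\le t<J$, both error laws obey $\E\cos^2(tg_j)\le e^{-f^2/2}$. For the Gaussian law, the mean is at most $(1+e^{-2f^2})/2=e^{-f^2}\cosh f^2$. For the sign law it is at most $\cos^2f$, because $tf\le\pi/2$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:blockcond} give
\begin{equation}
\E\sum_i\beta_i\le2kJe^{-mf^2/4}\le1/200 .
\end{equation}
With probability at least $0.99$, therefore, $\sum_i\beta_i\le1/2$. We check this and reject if it fails, which costs at most $0.01$ in advantage. If it holds, then $\prod_ih_i\le e^{1/2}<2$.

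One run is produced as follows.
\begin{enumerate}
\item Take LWE samples $(a,y)$ until one is kept, keeping each with probability $\frac12\prod_ih_i(a_i)$. On average this takes two samples. The kept $a$ has exactly the marginal law of $\mathcal P$.
\item Draw $\sigma$ from $\mathcal P(\sigma|a)$, one bit at a time. The required partial sums are given by Eq.~\eqref{eq:h}, with $\cos(tg_j)$ replaced by $e^{-itg_j\sigma_j}/2$ for each bit already chosen.
\item Prepare $(\ket{00}+e^{2\pi iy/q}\ket{11})/\sqrt2$. Output this state and $\sigma$, and discard $(a,y)$.
\end{enumerate}
The remaining bits of the record are drawn uniformly, and the corresponding Pauli operator is applied. These steps take expected time $\poly(n,J,\log q)$. Working to polynomially many bits of precision introduces only exponentially small errors, which we omit.

Given $g$ and $u$, the runs are independent, and $\sigma$ is uniform. If $y=a\cdot u+e$, then the noise $e$ is independent of $(a,\sigma)$, and Eq.~\eqref{eq:fejer} gives
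\begin{equation}
\E[e^{2\pi iy/q}\,|\,\sigma]=\kappa_\chi(1-1/J)^k\,e^{i\sigma\cdot\theta}.
\end{equation}
The conditional state is thus Eq.~\eqref{eq:chain} with contrast $\kappa_\chi(1-1/J)^k$. Additional dephasing lowers this to $\kappa$. If instead $y$ is uniform, the same conditional mean is zero, and we obtain the chain of contrast $0$. Running the assumed algorithm on $M$ such outputs proves the theorem. \hfill$\square$

\subsection{Choice of parameters}

Changing the contrast by $\Delta\kappa$ changes the acceptance probability of an $M$-run algorithm by at most $M|\Delta\kappa|/2$. Likewise, the fluctuating and separable chains give acceptance probabilities that differ by at most $M\,\E|F|\le Me^{-\Lambda/4}$. All the claimed lower bounds hold trivially if $M\geq e^{\Lambda/4}/100$. Otherwise this difference is below $0.01$, so it suffices to consider the separable chain.

For case (a), suppose that $M$ is polynomial in $n$. Take $k=\lceil\sqrt\Lambda\rceil$ and $J=200kM$. The left side of Eq.~\eqref{eq:blockcond} grows as a power of $n$, while the right side is logarithmic. Since $n$, $M$ and $J$ are polynomial in $k$, the standard assumption supplies a hard LWE problem with $q>J$ and $1-\kappa_\chi\le1/(200M)$. Then $\kappa_\chi(1-1/J)^k\geq1-1/(100M)$. An algorithm for contrast $1$ loses at most $0.005$ in advantage at this contrast, so Theorem~\ref{thm:lwe} gives a contradiction.

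For case (b), take $k=\lceil n^{\min(\nu,1-2\nu)/2}\rceil$ and $J=200k$. Equation~\eqref{eq:blockcond} holds for large $n$, and $Jf\to0$. Choose a hard LWE problem with $q>J$ and $\kappa_\chi\geq0.995$. Then $\kappa_\chi(1-1/J)^k\geq0.995^2>0.99$, and the theorem applies.

For the last statement, take $k=\lfloor\Lambda/(10\ln\Lambda)\rfloor$ and $J=200k$. For large $\Lambda$,
\begin{equation}
\lfloor n/k\rfloor f^2\geq10\ln\Lambda-1\geq4\ln(400kJ),
\end{equation}
and the contrast $0.99$ is again admissible. An algorithm with running time $T\geq M$ therefore solves LWE in time $T\poly(n)$. Since $k=\Lambda^{1-o(1)}$, the strong assumption gives the stated bound. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Li} Y. Li, X. Chen, and M. P. A. Fisher, Phys. Rev. B \textbf{98}, 205136 (2018).
\bibitem{Skinner} B. Skinner, J. Ruhman, and A. Nahum, Phys. Rev. X \textbf{9}, 031009 (2019).
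\bibitem{HoChoi} W. W. Ho and S. Choi, Exact emergent quantum state designs from quantum chaotic dynamics, Phys. Rev. Lett. \textbf{128}, 060601 (2022).
\bibitem{Cotler} J. S. Cotler \emph{et al.}, PRX Quantum \textbf{4}, 010311 (2023).
\bibitem{GA} S. J. Garratt and E. Altman, Probing postmeasurement entanglement without postselection, PRX Quantum \textbf{5}, 030311 (2024).
\bibitem{McG} M. McGinley, Postselection-free learning of measurement-induced quantum dynamics, PRX Quantum \textbf{5}, 020347 (2024); arXiv:2310.04156.
\bibitem{Fanizza} M. Fanizza, Y. Quek, and M. Rosati, Learning quantum processes without input control, PRX Quantum \textbf{5}, 020367 (2024).
\bibitem{BO} C. B\u{a}descu and R. O'Donnell, Improved quantum data analysis, STOC (2021).
\bibitem{Hou} W. Hou, S. J. Garratt, N. M. Eassa, E. Rosenberg, P. Roushan, Y.-Z. You, and E. Altman, Machine learning the effects of many quantum measurements, arXiv:2509.08890.
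\bibitem{Qian} D. Qian and J. Wang, Data-driven learnability transition of measurement-induced entanglement, arXiv:2512.01317.
\bibitem{Du} Z. Du, S. Cheng, Q. Zhao, X. Ma, and X. Yuan, No cloning of quantum ensembles, arXiv:2606.27756.
\bibitem{Chakraborty} S. Chakraborty, S. Choi, S. Ghosh, and T. Giurgic\u{a}-Tiron, Fast computational deep thermalization, arXiv:2507.13670.
\bibitem{Gheorghiu} A. Gheorghiu, Pseudoentanglement in constant depth: How trivial states can have non-trivial entanglement structure, arXiv:2605.31448.
\bibitem{LiHeYang} Z.-S. Li, E. He, and Y. Yang, The computational cost of learning quantum processes, arXiv:2612.22786.
\bibitem{Kumar} T. A. Kumar, Y. Zou, A.-R. Negari, R. G. Melko, and T. H. Hsieh, Unlearnable phases of matter, arXiv:2602.11262.
\bibitem{Kearns} M. Kearns, Efficient noise-tolerant learning from statistical queries, J. ACM \textbf{45}, 983 (1998).
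\bibitem{AHS} S. Arunachalam, V. Havl\'i\v{c}ek, and L. Schatzki, On the role of entanglement and statistics in learning, arXiv:2306.03161.
\bibitem{LMN} N. Linial, Y. Mansour, and N. Nisan, J. ACM \textbf{40}, 607 (1993).
\bibitem{Frame} D. Frame \emph{et al.}, Eigenvector continuation with subspace learning, Phys. Rev. Lett. \textbf{121}, 032501 (2018).
\bibitem{Kaas} R. Kaas and J. M. Buhrman, Mean, median and mode in binomial distributions, Stat. Neerl. \textbf{34}, 13 (1980).
\bibitem{BJK} Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis, Exponential separation of quantum and classical one-way communication complexity, STOC (2004).
\bibitem{FPV} V. Feldman, W. Perkins, and S. Vempala, On the complexity of random satisfiability problems with planted solutions, STOC (2015).
\bibitem{Regev} O. Regev, On lattices, learning with errors, random linear codes, and cryptography, J. ACM \textbf{56}, 34 (2009).
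\bibitem{BLPRS} Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehl\'e, Classical hardness of learning with errors, STOC (2013).
\bibitem{Micciancio} D. Micciancio, On the hardness of learning with errors with binary secrets, Theory Comput. \textbf{14}, no.~13 (2018).
\bibitem{KF} P. Kirchner and P.-A. Fouque, An improved BKW algorithm for LWE with applications to cryptography and lattices, CRYPTO (2015).
\bibitem{RegevDCP} O. Regev, Quantum computation and lattice problems, SIAM J. Comput. \textbf{33}, 738 (2004).
\bibitem{BRST} J. Bruna, O. Regev, M. J. Song, and Y. Tang, Continuous LWE, STOC (2021).
\bibitem{GVV} A. Gupte, N. Vafa, and V. Vaikuntanathan, Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures, FOCS (2022).
\bibitem{SZB} M. J. Song, I. Zadik, and J. Bruna, On the cryptographic hardness of learning single periodic neurons, NeurIPS (2021).
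\bibitem{BLMR} D. Boneh, K. Lewi, H. Montgomery, and A. Raghunathan, Key homomorphic PRFs and their applications, CRYPTO (2013).
\bibitem{FGV} V. Feldman, C. Guzm\'an, and S. Vempala, Statistical query algorithms for mean vector estimation and stochastic convex optimization, SODA (2017).
\bibitem{vdG} S. van de Geer, \emph{Empirical Processes in M-Estimation} (Cambridge University Press, 2000).
\end{thebibliography}

\end{document}
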